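# ON ASYMPTOTIC EQUIVALENCE UNDER SEQUENTIAL DESIGN AND OPTIONAL STOPPING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Suppose that independent pairs $(X_1,Y_1),(X_2,Y_2),\dots$ are drawn from an unknown density $f$, and let $m(x)=E[Y\mid X=x]$. Samanta [13] proved that a recursive kernel estimate of $m$ keeps its normal limit when the sample size $N_t$ depends on the data, provided that $N_t/t$ converges in probability to a positive constant. Such a sample size behaves like a fixed one. This leaves open what Gaussian approximation is available for other estimates, for stopping rules that remain random in the limit, and for experiments in which the law of the next covariate is chosen from the past.

For a fixed sample size there is an approximation that covers all procedures at once, namely asymptotic equivalence in the sense of Le Cam. Brown and Low [3] established it for regression with normal errors, and Reiß [12] extended it to several dimensions. Nussbaum [10] and Brown, Carter, Low and Zhang [2] treated a univariate density of smoothness $\beta>1/2$. Ray and Schmidt-Hieber [11] found the rate for $1/2<\beta\le1$ and noted that multivariate densities require other methods. These constructions transform the whole sample at once, so they need not turn a stopping rule into a stopping rule. Greenshtein [7] and Norberg [9] studied the comparison of sequential experiments. Hirano and Porter [8] and Adusumilli [1] obtained Gaussian limit representations of sequential procedures under local alternatives.

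In this paper we prove a global nonparametric equivalence for sequential experiments. Let $f$ be a density on $[0,1]^d$, or on finitely many copies of this cube. At step $t$ the statistician uses the past to choose a positive function $w_t$, called the design. Write $f_w=wf/\int wf$. In the sampling experiment $\mathsf S$ the response is one observation

$$\xi_t\sim f_{w_t}.\tag{1}$$

In the Gaussian experiment $\mathsf G$ it is

$$\zeta_t=2\sqrt{f_{w_t}}+\dot W_t,\tag{2}$$

where the $\dot W_t$ are independent white noises.

We assume that $f$ is bounded away from zero and lies in a Hölder ball of smoothness $\beta$, and that an initial sample of size $n$ is taken with $w=1$. Later designs are bounded above and away from zero, and are otherwise arbitrary. We show that for $\beta>d/2$ each experiment can be converted into the other, one response at a time, without looking ahead and without changing the designs. The least possible total variation error, over the whole infinite future and uniformly over densities and design rules, is

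$$n^{-\rho},\qquad \rho=\frac{2\beta-d}{4\beta+2d},\tag{3}$$

up to logarithmic factors. Hence every design rule, stopping rule and terminal decision has a counterpart in the other experiment with nearly the same joint law. The error still tends to zero if the bounds on the designs deteriorate like a small power of $t$. For $\beta\le d/2$ the equivalence fails.

The proof has two main parts. Lemma 3 replaces one observation by a short sequence of linear Gaussian measurements with random information matrices. Lemmas 4 and 5 exchange these measurements for white noise as they arrive, by keeping surplus information in a store and correcting its fluctuations by feedback.

## 2. Main Result

Let $\mathcal A$ be a finite set, and give $\mathcal X=\mathcal A\times[0,1]^d$ the uniform probability measure. Densities and $L^2$ refer to this measure. To observe $\mu+\dot W$ is to observe the coordinates of $\mu$ in an orthonormal basis with independent $N(0,1)$ errors. We fix $\beta>0$, $L>1$, $b\ge1$ and $\eta\ge0$, and impose the following conditions:

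(i) $f$ belongs to the set $\mathcal F$ of probability densities with $f\ge1/L$ and Hölder norm of order $\beta$ at most $L$ on each cube. This norm is the maximum of the suprema of the derivatives of order less than $\beta$ and the Hölder constants of the highest of them.

(ii) $w_1=\dots=w_n=1$, and the first $n$ responses are delivered together.

(iii) For $t>n$, $w_t$ is a measurable function with $(bt^\eta)^{-1}\le w_t\le bt^\eta$.

REMARK 1. If all $w_t=1$, then $\mathsf S$ is independent sampling, as in [13]. If $f(x,y)$ is the conditional density of $Y$ given $X=x$ and $w_t$ depends only on $x$, then $\mathsf S$ is regression with a sequentially chosen design density. If $\mathcal A$ is a set of treatments, $f$ is the density of treatment, covariate and outcome under uniform randomization, and $w_t(a,x)$ is $|\mathcal A|$ times the probability of assigning $a$ at $x$, then $\mathsf S$ is a response-adaptive trial, or contextual bandit.

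REMARK 2. The designs need not be smooth and may change at every step.

A *strategy* is a measurable, possibly randomized, rule for choosing each design from the earlier designs and responses. The sequence of all designs and responses is the *transcript*.

A *converter* from a source experiment to a target experiment is a randomized rule with memory that depends neither on $f$ nor on the strategy. At each step it passes the design unchanged to the source, reads the response, and returns a response of the target's type. The initial sample in (ii) is handled as a single step. The *error* of the converter at $f$ is the supremum over strategies of the total variation distance between the law of the transcript so produced and the law of the transcript in the target experiment.

Let $\delta_n(\mathsf S,\mathsf G)$ be the infimum, over converters from $\mathsf S$ to $\mathsf G$, of the largest error on $\mathcal F$. Define $\delta_n(\mathsf G,\mathsf S)$ in the same way.

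The following lemmas lead to bounds for these two quantities.

LEMMA 1. *(a) When converters are composed, the error is at most the sum of their errors.*

*(b) Suppose a converter treats each step separately, and for every design the squared Hellinger distance between its output and the target response is at most $h^2$. Then its error over $T$ steps is at most $h\sqrt T$.*

*(c) Suppose two random sequences have the same transition kernels, except that at certain stages one draws $\mu_t+\dot W_t$ and the other draws $\mu_t'+\dot W_t$. If $\mu_t,\mu_t'$ are functions of the past and always $\sum_t\|\mu_t-\mu_t'\|^2\le h^2$, then the laws are within $h/2$ in total variation.*

PROOF. By conditioning, an error bound holds jointly with the random numbers used by the strategy. A converter together with a strategy is itself a strategy for the converter's source. This gives (a). For (b), integrating out the steps in reverse order shows that the Hellinger affinity of the transcripts is at least $(1-h^2/2)^T$. In (c), the chain rule bounds the relative entropy by $h^2/2$, and Pinsker's inequality applies. ∎

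In Lemmas 2 to 6 we assume $\beta>d/2$ and consider at most $T$ steps, with $T$ large. We put $\ell=T^\eta\log T$ and allow all designs with $1/\ell\le w\le\ell$.

Constants $C$, and those in $O(\cdot)$, do not depend on $T$, $f$ or the strategy. We write $x\lesssim y$ if $x\le\ell^Ay$ for all large $T$, where $A$ is a numerical constant. Only finitely many such exponents occur. We assume $\eta\le\eta_0$, where $\eta_0=\eta_0(\beta,d)>0$ is so small that every power of $\ell$ that occurs is $o(T^{\rho/2})$. A quantity is *negligible* if it is $O(T^{-k})$ for every $k$, and an event is negligible if its probability is.

We use the matrix Freedman inequality ([14], Corollary 1.3). Let $M_s$ be martingale differences that are $d_1\times d_2$ matrices with $\|M_s\|\le v_1$. Suppose that $\sum E_{s-1}M_sM_s^*$ and $\sum E_{s-1}M_s^*M_s$ have operator norm at most $v_2^2$, where $E_{s-1}$ is expectation given the past. Then

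$$P\Big\{\Big\|\sum M_s\Big\|\ge x\Big\}\le(d_1+d_2)\exp\Big\{-\frac{x^2}{2v_2^2+2v_1x/3}\Big\}.$$

If the dimensions are polynomial in $T$, the choice $x=\ell^2(v_1+v_2)$ gives

$$\Big\|\sum M_s\Big\|\lesssim v_1+v_2\quad\text{outside a negligible event.}\tag{4}$$

Let $V_j$ consist of the functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-j}$, and let $V_{-1}$ be the constants. Let $P_j$ be the orthogonal projection on $V_j$, and put $k_j=2^{jd}$, so that $\dim V_j\le Ck_j$. Rescaling to the unit cube shows that $P_j$ is bounded in the supremum norm, uniformly in $j$. Together with Taylor's formula it also gives

$$\|z\|_\infty^2\le Ck_j\|z\|^2\quad(z\in V_j),\qquad \|h-P_jh\|_\infty\le C2^{-j\beta}\quad(h=f,\ \sqrt f,\ \log f).\tag{5}$$

Define $j_0$ by $2^{j_0}\le T^{1/(2\beta+d)}<2^{j_0+1}$, and put

$$\varepsilon=\ell^{A_0}T^{-\beta/(2\beta+d)},$$

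where $A_0$ is supplied by the next lemma. Call $\theta\in V_{j_0}$ *good* for $f$ if $\log f-\theta$ is uniformly within $\varepsilon$ of a constant.

LEMMA 2. *There is a numerical constant $A_0>0$ with the following property. In either experiment, from $T'$ steps with $T/3\le T'\le T$, one can compute $\theta\in V_{j_0}$ that is good outside a negligible event, uniformly in $f$ and the strategy.*

PROOF. Take an orthonormal basis $\{\varphi\}$ of $V_{j_0}$ whose members are each supported on one dyadic cube. In $\mathsf S$ put

$$\hat h=\sum_\varphi\varphi\cdot\frac1{T'}\sum_{t\le T'}\frac{\varphi(\xi_t)}{w_t(\xi_t)}.$$

The $t$-th summand has conditional mean $c_t\langle\varphi,f\rangle$, where $c_t=1/\int w_tf\in[1/\ell,\ell]$. Its conditional variance is $\lesssim1$ and its size is $\lesssim\sqrt T$. Let $\bar c$ be the average of the $c_t$. Each point lies in the support of a bounded number of the $\varphi$. Hence (4) and (5) give, outside a negligible event,

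$$\|\hat h/(\bar cf)-1\|_\infty\lesssim\sqrt{k_{j_0}/T}+2^{-j_0\beta}\lesssim T^{-\beta/(2\beta+d)}.$$

Take $\theta=P_{j_0}\log\hat h$ if $\inf\hat h>0$, and $\theta=0$ otherwise. The assertion follows from (5).

In $\mathsf G$ use the summands $\frac12\langle\zeta_t,\varphi/\sqrt{w_t}\rangle$. They are conditionally normal, with mean $\sqrt{c_t}\langle\varphi,\sqrt f\rangle$ and variance at most $\ell/4$. The same argument applies, with the Gaussian exponential bound in place of (4) and with $\theta=2P_{j_0}\log\hat h$. ∎

We now fix a good $\theta$. Until the end of Lemma 6, converters may depend on $\theta$. Put $J=2j_0$ and

$$V=V_J\ominus V_{-1}=\bigoplus_{j=0}^J(V_j\ominus V_{j-1}).$$

The blocks of an operator $a$ on $V$ in this decomposition are denoted by $a^{ij}$. The unknown local parameter $u$ is the orthogonal projection of $\log f-\theta$ on $V$. By (5), $\|u\|_\infty\le C\varepsilon$, and $\log f-\theta-u$ is uniformly within $O(\varepsilon^2)$ of a constant.

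For a design $w$ define the known quantities

$$q=\frac{we^\theta}{\int we^\theta},\qquad Dz=\sqrt q\,(z-E_qz)\quad(z\in V),\qquad G=D^*D.$$

We have $\langle z,Gz\rangle=\operatorname{Var}_q(z)$ and $q,1/q\lesssim1$. Since $V$ is orthogonal to the constants, it follows that $\|G\|,\|G^{-1}\|\lesssim1$. Taylor expansion gives

$$\log(f_w/q)=u-E_qu+O(\varepsilon^2),\qquad \|2\sqrt{f_w}-2\sqrt q-Du\|=O(\varepsilon^2).\tag{6}$$

Let $\Gamma_0$ act on the $j$-th block as multiplication by $\gamma_j=k_j+T\varepsilon^2$. For $j\le j_0$ we have $k_j\le T\varepsilon^2$. For $j>j_0$ the $j$-th component of $u$ is that of $\log f$. Since $\beta>d/2$,

$$\langle u,\Gamma_0u\rangle\le2T\varepsilon^2\|u\|^2+C\sum_{j>j_0}2^{j(d-2\beta)}\le CT\varepsilon^4\lesssim T^{-2\rho}.\tag{7}$$

We next define a substitute for one observation, which we call a *race*. It is a discrete martingale embedding in the spirit of Eldan, Mikulincer and Zhai [5]. Skorokhod embedding was used for asymptotic equivalence by Grama and Neumann [6].

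Draw candidates $x_1,\dots,x_T$ independently from $q$, and write $z(x)=(z(x_1),\dots,z(x_T))$. Let $e_i$ be the unit vectors of $\mathbb R^T$, and put $p_0=(1/T,\dots,1/T)$ and $R=\lceil\ell^4\rceil$. For $r=1,\dots,R$, writing $p=p_{r-1}=(p^1,\dots,p^T)$, define

$$\begin{aligned}
(B_rz)^i&=1_{\Omega_{r-1}}\,\ell^{-1}p^i\langle e_i-p,z(x)\rangle,\qquad z\in V,\\
Z_r&=B_ru+\text{an independent }N(0,I_T)\text{ vector},\\
p_r&=p+1_{\Omega_r}\,\ell^{-1}\sum_ip^iZ_r^i(e_i-p).
\end{aligned}\tag{8}$$

Here $\Omega_r$ is the event that all coordinates of $Z_1,\dots,Z_r$ are at most $\ell/4$ in absolute value, and $\Omega_0$ is the sure event. On $\Omega_r$,

$$p_r^i=\alpha_ip^i,\qquad \alpha_i=1+(Z_r^i-\langle p,Z_r\rangle)/\ell\in[\tfrac12,\tfrac32].$$

Thus $p_r$ is a probability vector with positive entries, and it is a function of $Z_1,\dots,Z_r$ alone. The response of the race is $(x,Z_1,\dots,Z_R)$.

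Let $\mathbb P_0$ and $\mathbb E_0$ refer to the race with $u$ replaced by $0$. Under $\mathbb P_0$ the $Z_r$ are independent of $x$. The numbers

$$\lambda_r=\ell^{-2}\,\mathbb E_0\Big[1_{\Omega_{r-1}}\sum_i(p_{r-1}^i)^2|e_i-p_{r-1}|^2\Big]\in(0,1]$$

therefore do not depend on $w$, $\theta$ or $f$.

LEMMA 3. *(a) $\sum_r\lambda_r=1+O(1/T)$.*

*(b) The operator $a=B_r^*B_r$ satisfies $\|a^{jj}\|\le Ck_j$ and $\|Ea-\lambda_rG\|\lesssim\lambda_r\varepsilon$.*

*(c) Over $T$ steps, $\mathsf S$ and the experiment whose response is a race can be converted into each other with error $\lesssim T^{-\rho}$.*

PROOF. For $Z\sim N(0,I_T)$ put $\kappa=E[(Z^1)^2;\max_i|Z^i|\le\ell/4]$. Both $1-\kappa$ and $\mathbb P_0(\Omega_R^c)$ are negligible. By symmetry, $p_r$ is a $\mathbb P_0$-martingale with $\mathbb E_0|p_r-p_{r-1}|^2=\kappa\lambda_r$. Therefore

$$\kappa\sum_r\lambda_r=\mathbb E_0|p_R|^2-1/T.$$

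For $\alpha,\alpha'\in[\frac12,\frac32]$ we have $\sqrt{\alpha\alpha'}\le(\alpha+\alpha')/2-(\alpha-\alpha')^2/12$. Since $\alpha_i-\alpha_k=(Z_r^i-Z_r^k)/\ell$, the $\mathbb P_0$-expectation of $1_{\Omega_r}\sum_{i\ne k}(p_r^ip_r^k)^{1/2}$ is multiplied by at most $1-\kappa/(6\ell^2)$ in each round. It starts below $T$. As $1-|p|^2=\sum_{i\ne k}p^ip^k$, we obtain

$$\mathbb E_0(1-|p_R|^2)\le Te^{-\kappa\ell^2/6}+\mathbb P_0(\Omega_R^c),\tag{9}$$

which is negligible. This proves (a).

Let $\Lambda_r$ be the likelihood ratio of $(x,Z_1,\dots,Z_r)$ with respect to $\mathbb P_0$. From (8), $|B_rz|\le\|z\|_\infty$, and on $\Omega_r$ we have $\langle B_ru,Z_r\rangle=\langle p_r-p_{r-1},u(x)\rangle$. The linear terms of the log-likelihood therefore telescope:

$$\log\Lambda_r=\langle p_r-p_0,u(x)\rangle+O(R\varepsilon^2)=O(\varepsilon)\quad\text{on }\Omega_r.\tag{10}$$

The coordinates of $e_i-p$ sum to zero, so $\mathbb E_0|B_rz|^2=\lambda_r\operatorname{Var}_q(z)$. Since $B_r=0$ off $\Omega_{r-1}$,

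$$E|B_rz|^2=\mathbb E_0\big[\Lambda_{r-1}|B_rz|^2\big]=(1+O(\varepsilon))\lambda_r\langle z,Gz\rangle.$$

Together with (5) this proves (b).

For (c), let $I$ be the first index at which $p_R$ is largest. Given an observation $\xi\sim f_w$, generate a race from $\mathbb P_0$ and replace $x_I$ by $\xi$. Under $\mathbb P_0$ the index $I$ is independent of $x$, so the result has density

$$\Lambda'=f_w(x_I)/q(x_I)$$

with respect to $\mathbb P_0$. In the other direction, report $x_I$. This maps the law with density $\Lambda'$ exactly to $f_w$. In both directions, then, the squared Hellinger error is at most $\mathbb E_0(\sqrt{\Lambda_R}-\sqrt{\Lambda'})^2$.

Consider the event on which $\Omega_R$ holds, $p_R^I\ge1-1/T$, and $|\langle p_0,u(x)\rangle-E_qu|\le\varepsilon^2$. Its complement is $\mathbb P_0$-negligible. For the second requirement this follows from (9) and $p_R^I\ge|p_R|^2$. For the third it follows from Hoeffding's inequality, since $T\varepsilon^2\ge T^{d/(2\beta+d)}$. On this event (6) and (10) give $\log\Lambda_R-\log\Lambda'=O(R\varepsilon^2)$.

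Also $\Lambda'\le C$ and $\mathbb E_0\Lambda_R^2\le\exp(CR\varepsilon^2)\le C$. By the Cauchy–Schwarz inequality the complement contributes a negligible amount. The squared Hellinger error is thus $O(R^2\varepsilon^4)$, and Lemma 1(b) proves (c). ∎

The next lemma says that linear Gaussian information can be stored and withdrawn in another form without loss. It is a sufficiency argument, related to the comparison of sequential exponential experiments in [7]. The operators in it map $V$ into a Euclidean space or into $L^2$, and $\preceq$ is the positive semidefinite order.

LEMMA 4. *Let $\Gamma\succeq0$. Suppose that at step $t$ a user chooses operators $\Psi_t,\Psi_t'$ from his own past and independent randomness. A device then receives $\Psi_tu$ plus fresh white noise. It also holds an independent initial vector $U_0\sim N(\Gamma u,\Gamma)$. The user sees none of these inputs. Without knowing $u$, the device can return outputs whose conditional law, given the user's past and present choice, is that of $\Psi_t'u$ plus white noise, for as long as*

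$$S_t=\Gamma+\sum_{s\le t}(\Psi_s^*\Psi_s-\Psi_s'^*\Psi_s')\succeq0.$$

PROOF. We maintain a vector $U_t$ whose conditional law, given everything the user has seen, is $N(S_tu,S_t)$. Apply $\Psi_t^*$ to the new input and add $U_{t-1}$. The sum $U'$ is conditionally $N(S'u,S')$, where $S'=S_t+\Psi_t'^*\Psi_t'$.

Now consider an independent pair $Z=\Psi_t'u+\dot W$ and $U\sim N(S_tu,S_t)$. Its likelihood ratio with respect to $u=0$ is

$$\exp\{\langle u,\Psi_t'^*Z+U\rangle-\tfrac12\langle u,S'u\rangle\}.$$

Hence $\Psi_t'^*Z+U$ is sufficient, and it has the law of $U'$. Draw $(Z,U)$ from its conditional law given that this statistic equals $U'$. That law does not involve $u$. Return $Z$ and keep $U_t=U$. Given the user's past and present choice, $Z$ and $U$ are independent with the required laws, so the induction continues. ∎

To use Lemma 4 we must match a stream of random information matrices with a prescribed stream at all times. The difficulty lies in the blocks that join a coarse level to a fine level, since their fluctuations have the size belonging to the fine level. We cancel them by a triangular correction, whose cost falls only on the small fine components of $u$. Reiß [12] used triangularity for this purpose with a fixed sample. Here the correction can use only the past, and we spread it over a period that depends on the two levels.

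LEMMA 5. *Let $0<\lambda\le1$. For a given filtration, let $D_t:V\to L^2$ be predictable, let $G_t=D_t^*D_t$, and let $a_t\succeq0$ be adapted operators on $V$. Suppose that*

$$\|G_t\|,\|G_t^{-1}\|\lesssim1,\qquad\|a_t^{jj}\|\lesssim k_j,\qquad\|E_{t-1}a_t-\lambda G_t\|\lesssim\lambda\varepsilon.$$

*Then there are a numerical constant $A_1$ and operators $\Phi_t^\pm:V\to L^2$, computed from $\lambda$ and $(a_s,D_s)_{s\le t}$, with the following property. With $\Gamma=\ell^{A_1}\Gamma_0$, outside a negligible event and for all $t\le T$,*

$$\sum_{s\le t}(\Phi_s^-)^*\Phi_s^--\Gamma\ \preceq\ \sum_{s\le t}a_s\ \preceq\ \sum_{s\le t}(\Phi_s^+)^*\Phi_s^++\Gamma,\tag{11}$$

$$\sum_{s\le t}(\Phi_s^\pm-\sqrt\lambda D_s)^*(\Phi_s^\pm-\sqrt\lambda D_s)\preceq\Gamma.\tag{12}$$

*The bounds are uniform in $\lambda$.*

PROOF. Write $y_s=a_s-\lambda G_s=M_s+b_s$, where $M_s=a_s-E_{s-1}a_s$ and $\|b_s\|\lesssim\lambda\varepsilon$. Every $a\succeq0$ satisfies $a^{ij}(a^{ij})^*\preceq\|a^{jj}\|a^{ii}$. Since $\|E_{s-1}a_s\|\lesssim\lambda$, it follows that

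$$\|M_s^{ij}\|\lesssim\sqrt{k_ik_j},\qquad\|E_{s-1}M_s^{ij}(M_s^{ij})^*\|\lesssim\lambda k_j,\qquad\|E_{s-1}(M_s^{ij})^*M_s^{ij}\|\lesssim\lambda k_i.\tag{13}$$

For a pair $i<j$ define

$$\tau_s=\Big\lceil\frac{sk_i}{k_j}+\frac{k_i}\lambda\Big\rceil,\qquad\nu_s(t)=\frac{1\{s\le t<s+\tau_s\}}{\tau_s},\qquad F_t^{ij}=\sum_{s\le t}\nu_s(t)\,y_s^{ij}.$$

For $i\ge j$ put $F_t^{ij}=0$. Thus each fluctuation is corrected in $\tau_s$ equal instalments.

We first bound the size of the correction. Regard $\nu_s$ as a column vector in $\mathbb R^T$. Clearly $\sum_t\nu_s(t)\le1$. Also $\sum_s\nu_s(t)\le1$. Indeed, if $s_0$ is the least $s$ with $\nu_s(t)>0$, there are at most $\tau_{s_0}$ nonzero terms, and each is at most $1/\tau_{s_0}$. By Schur's test $\|\sum_s\nu_s\nu_s^*\|\le1$. Moreover,

$$|\nu_s|^2\le1/\tau_s\le\lambda/k_i,\qquad\sum_{s\le T}|\nu_s|^2\le(k_j/k_i)(1+\log T).$$

Stacking $F_1^{ij},\dots,F_T^{ij}$ vertically gives the matrix $\sum_s\nu_s\otimes y_s^{ij}$. By (13) and the preceding bounds, the martingale $\sum_s\nu_s\otimes M_s^{ij}$ has increments $\lesssim\sqrt{\lambda k_j}$, and both its predictable variations are $\lesssim\lambda k_j$. The matrix $\sum_s\nu_s\otimes b_s^{ij}$ consists of $T$ blocks of norm $\lesssim\lambda\varepsilon$. By (4), outside a negligible event, the stacked matrix has squared norm $\lesssim\lambda\gamma_j$. Since $J\le C\log T$, the Cauchy–Schwarz inequality over the levels gives

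$$\sum_{t\le T}|F_tz|^2\lesssim\lambda\langle z,\Gamma_0z\rangle\quad\text{for all }z\in V.\tag{14}$$

We next bound the uncorrected part, which is the symmetric operator

$$\Xi_t=\sum_{s\le t}(y_s-F_s-F_s^*).$$

For $i<j$ we have $\Xi_t^{ij}=\sum_{s\le t}c_{st}y_s^{ij}$, with the deterministic weights $c_{st}=1-\sum_{t'\le t}\nu_s(t')\in[0,1]$. These vanish unless $s>t-\tau_t$, so at most $2(tk_i/k_j+k_i/\lambda)$ of them are nonzero. For $i=j$ all $t$ weights equal one, and the same bound on their number holds. By (4) and (13), outside a negligible event, for all $t\le T$ and $i\le j$,

$$\|\Xi_t^{ij}\|\lesssim\sqrt{\lambda tk_i}+\sqrt{k_ik_j}+\lambda t\varepsilon\le3\sqrt{h_ih_j},\qquad h_j=\sqrt{\lambda t\gamma_j}+\gamma_j.$$

Here we used $h_i\le h_j$ and $\lambda t\varepsilon\le\sqrt{\lambda t\gamma_i}$. Applying Cauchy–Schwarz over the levels again, we find a numerical constant $A_2$ with

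$$\pm\Xi_t\preceq\ell^{A_2}\big(\sqrt{\lambda t}\,\Gamma_0^{1/2}+\Gamma_0\big).\tag{15}$$

Finally put

$$F_t^\pm=F_t\pm\ell^{A_2}\sqrt{\lambda/t}\;\Gamma_0^{1/2},\qquad\Phi_t^\pm=\sqrt\lambda D_t+\lambda^{-1/2}D_tG_t^{-1}F_t^\pm.$$

Then

$$(\Phi_t^\pm)^*\Phi_t^\pm=\lambda G_t+F_t^\pm+(F_t^\pm)^*+\lambda^{-1}(F_t^\pm)^*G_t^{-1}F_t^\pm.$$

Let $K_t^\pm\succeq0$ be the sum of the last terms up to time $t$. It equals the left side of (12). By (14) and $\sum_{t\le T}1/t\le1+\log T$, we have $\langle z,K_t^\pm z\rangle\lesssim\langle z,\Gamma_0z\rangle$. This proves (12) for large enough $A_1$. Summing the last display also gives

$$\sum_{s\le t}\big\{(\Phi_s^\pm)^*\Phi_s^\pm-a_s\big\}=-\Xi_t\pm2\ell^{A_2}\sqrt\lambda\,\Gamma_0^{1/2}\sum_{s\le t}s^{-1/2}+K_t^\pm.$$

Since $\sum_{s\le t}s^{-1/2}\ge\sqrt t$, (11) follows from (15) after increasing $A_1$. ∎

LEMMA 6. *For each $\theta\in V_{j_0}$ there are converters from $\mathsf S$ to $\mathsf G$ and from $\mathsf G$ to $\mathsf S$, working one step at a time from the first step, whose errors over $T$ steps are $\lesssim T^{-\rho}$ at every $f\in\mathcal F$ for which $\theta$ is good.*

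PROOF. For a given design let $Q_r=\sqrt{\lambda_r}Du+\dot W^{(r)}$, with white noises independent of each other and of the race. For $0\le r\le R$ let $\mathsf H_r$ be the experiment with response

$$(x,\ Z_1,\dots,Z_r,\ Q_{r+1},\dots,Q_R).$$

Lemma 3(c) compares $\mathsf H_R$ with $\mathsf S$.

In $\mathsf H_0$ the vector $x$ has a known law and is independent of the rest. An orthogonal transformation turns $(Q_1,\dots,Q_R)$ into $R-1$ pure noises and one observation $(\sum\lambda_r)^{1/2}Du+\dot W$. Add $2\sqrt q$ to this observation. By (6) and Lemma 3(a), its mean is then within $O(\varepsilon^2)$ of $2\sqrt{f_w}$ in $L^2$. These steps can be reversed by simulating $x$ and the pure noises. By Lemma 1(c), $\mathsf H_0$ and $\mathsf G$ convert into each other with error $O(\sqrt T\varepsilon^2)\lesssim T^{-\rho}$.

Since $R\lesssim1$, it remains by Lemma 1(a) to compare $\mathsf H_r$ with $\mathsf H_{r-1}$. Their responses at step $t$ have a common part

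$$O_t=(x,Z_1,\dots,Z_{r-1},Q_{r+1},\dots,Q_R),$$

which our converters pass on unchanged. It determines the operator $B_r$ of that step, which we denote by $B^{(t)}$. Let $D_t$ be the operator $D$ for the design $w_t$. Given the past, $w_t$ and $O_t$, the remaining component is white noise plus $B^{(t)}u$ in $\mathsf H_r$, and white noise plus $\sqrt{\lambda_r}D_tu$ in $\mathsf H_{r-1}$.

Form $\Phi_t^\pm$ and $\Gamma$ as in Lemma 5, with $a_t=(B^{(t)})^*B^{(t)}$ and $\lambda=\lambda_r$. Let $\sigma$ be the first $t$ at which (11) or (12) fails. Whether $\sigma\le t$ is determined by $(w_s,O_s)_{s\le t}$. By Lemmas 3(b) and 5, the event $\{\sigma\le T\}$ is negligible in either experiment under every strategy. It therefore suffices to compare transcripts stopped just after $O_\sigma$, and the converters may act arbitrarily from then on. Put $h^2=\langle u,\Gamma u\rangle$. By (7), $h\lesssim T^{-\rho}$.

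To convert $\mathsf H_r$ into $\mathsf H_{r-1}$, run the device of Lemma 4 with $\Psi_t=B^{(t)}$ and $\Psi_t'=\Phi_t^-$, starting from a simulated $U_0\sim N(0,\Gamma)$. The user consists of the strategy together with the mechanism that generates the $O_t$. This user never sees the device's inputs, because no other component of a response of $\mathsf H_r$ depends on $Z_r$.

Giving $U_0$ the mean $\Gamma u$ changes the law by at most $h/2$, by Lemma 1(c). After this change, Lemma 4 and (11) show that the outputs before $\sigma$ are conditionally white noise plus $\Phi_t^-u$. By (12) and Lemma 1(c), replacing these means by $\sqrt{\lambda_r}D_tu$ changes the law by at most a further $h/2$. The result is the stopped transcript of $\mathsf H_{r-1}$.

To convert $\mathsf H_{r-1}$ into $\mathsf H_r$, feed $Q_r$ to the device with $\Psi_t=\Phi_t^+$ and $\Psi_t'=B^{(t)}$, again starting from $U_0\sim N(0,\Gamma)$. Compare this with the system in which $U_0$ has mean $\Gamma u$ and the inputs before $\sigma$ have means $\Phi_t^+u$. By (12) and Lemma 1(c), the two laws are within $h$. In the second system, Lemma 4 and (11) give exactly the stopped transcript of $\mathsf H_r$.

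Each of the two errors is thus at most $h$ plus a negligible term. ∎

For the converse we need only the initial sample. We compare Bayes risks for recovering many small bumps under an asymmetric prior. For $d=1$ this approach is that of Brown and Zhang [4] and Ray and Schmidt-Hieber [11].

LEMMA 7. *There is $c>0$ such that, for all large $n$, both $\delta_n(\mathsf S,\mathsf G)$ and $\delta_n(\mathsf G,\mathsf S)$ are at least $cn^{-\rho}/\sqrt{\log n}$ if $\beta>d/2$, and at least $c$ if $\beta\le d/2$.*

PROOF. Choose a smooth $\psi$ with compact support in $(0,1)^d$ such that $\int\psi=0$, $\int\psi^2=1$ and $\mu_3=\int\psi^3>0$. Divide $[0,1]^d$ into

$$k=\lfloor n^{1/(d+\max(2\beta,d))}\rfloor^d$$

equal cubes, and let $\psi_i$ be $\psi$ with its argument rescaled to the $i$-th cube. Put $a=c_0\sqrt{k/n}$ and

$$f_\vartheta=1+a\sum_i\vartheta_i\psi_i,\qquad\vartheta\in\{0,1\}^k,$$

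with no dependence on the coordinate in $\mathcal A$. Since $a\le c_0k^{-\beta/d}$, these densities belong to $\mathcal F$ for a small fixed $c_0>0$.

Let the $\vartheta_i$ be independent, taking the values $0,1$ with probabilities $\pi_0,\pi_1$. In both experiments they remain independent given the first $n$ responses. Let $r_{\mathsf S}$ and $r_{\mathsf G}$ be the Bayes risks for estimating one $\vartheta_i$ under squared error.

Let $g_0,g_1$ be the densities of the data in the $i$-th cube when $\vartheta_i=0,1$. Put $H(z)=\int g_0^{1-z}g_1^z$, where $z=\frac12+\mathrm i\omega$. The identity $\operatorname{sech}(x/2)=\int e^{\mathrm i\omega x}\operatorname{sech}(\pi\omega)\,d\omega$ shows that the Bayes risk is

$$\int\frac{\pi_0g_0\,\pi_1g_1}{\pi_0g_0+\pi_1g_1}=\frac12\int_{-\infty}^\infty\pi_0^{1-z}\pi_1^zH(z)\operatorname{sech}(\pi\omega)\,d\omega.\tag{16}$$

In the two experiments,

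$$H_{\mathsf S}(z)=\Big\{1+\frac1k\int\big[(1+a\psi)^z-1\big]\Big\}^n,\qquad H_{\mathsf G}(z)=\exp\Big\{\frac{2n}kz(z-1)\int(\sqrt{1+a\psi}-1)^2\Big\}.$$

Uniformly for $|\omega|\le\log(1/a)$, Taylor expansion gives

$$\begin{aligned}
\log H_{\mathsf S}(z)&=c_0^2z(z-1)\{\tfrac12+\tfrac16a\mu_3(z-2)\}+O(a^2|z|^4),\\
\log H_{\mathsf G}(z)&=c_0^2z(z-1)\{\tfrac12-\tfrac14a\mu_3\}+O(a^2|z|^2).
\end{aligned}$$

Since $|H|\le1$, the remaining $\omega$ contribute $o(a)$ to (16). With $s=\log(\pi_1/\pi_0)$ we obtain

$$r_{\mathsf S}-r_{\mathsf G}=\frac{ac_0^2\mu_3\sqrt{\pi_0\pi_1}}{12}\int\omega\sin(s\omega)\big(\tfrac14+\omega^2\big)e^{-c_0^2(1/4+\omega^2)/2}\operatorname{sech}(\pi\omega)\,d\omega+o(a).$$

For small $s\ne0$ the integral is nonzero and has the sign of $s$. Whichever experiment is the source, we can therefore fix the prior so that its risk $r$ exceeds the risk $r'$ of the target, with

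$$\mu:=\sqrt k\,(r-r')\asymp k/\sqrt n\le1.$$

Let $v_i$ be the posterior variance of $\vartheta_i$. In both experiments $k^{-1/2}\sum(v_i-Ev_i)$ is sub-Gaussian, with constants free of $n$. In $\mathsf G$ this holds because the terms are independent and bounded. In $\mathsf S$, moving one observation changes at most two log-likelihood ratios by $O(a)$, and hence changes $\sum v_i$ by $O(a)$. As $na^2=c_0^2k$, the bounded differences inequality applies given $\vartheta$. The conditional mean $E(\sum v_i\mid\vartheta)$ is itself a sum of $k$ independent bounded terms.

For any randomized estimate $\hat\vartheta\in[0,1]^k$ put $l_i=(\hat\vartheta_i-\vartheta_i)^2$. Then

$$\sum l_i\ge\sum v_i+\sum\big\{l_i-E(l_i\mid\text{data},\hat\vartheta)\big\},$$

with equality for the posterior mean. The terms of the last sum are conditionally independent, centered and bounded.

Take $\hat\vartheta$ to be the posterior mean of the target, and put $X=k^{-1/2}(\sum l_i-kr')$. In the target, $X$ is centered and sub-Gaussian. When $\hat\vartheta$ is applied to the output of a converter, $X$ is at least $\mu$ plus a centered sub-Gaussian variable. Let $\delta$ be the converter's largest error on $\mathcal F$, and truncate $X$ to $[-y,y]$, where $y\ge2\mu$. Comparing the two expectations gives

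$$2y\delta\ge\mu-Ce^{-y^2/C}.$$

Taking $y$ to be a large multiple of $\sqrt{\log(2+1/\mu)}$, we get $\delta\ge c\mu/\sqrt{\log(2+1/\mu)}$. Finally, $\mu\asymp n^{-\rho}$ if $\beta>d/2$, and $\mu\asymp1$ otherwise. ∎

The main theorem follows from these lemmas.

THEOREM. *Assume (i), (ii) and (iii), and let $\delta_n$ denote either $\delta_n(\mathsf S,\mathsf G)$ or $\delta_n(\mathsf G,\mathsf S)$.*

*(a) Let $\beta>d/2$, and let $\rho$ be as in (3). There are a numerical constant $A$ and a number $\eta_0=\eta_0(\beta,d)>0$, with $A\eta_0\le\rho/2$, such that for $0\le\eta\le\eta_0$ and all large $n$,*

$$\frac{c\,n^{-\rho}}{\sqrt{\log n}}\ \le\ \delta_n\ \le\ C\,(n^\eta\log n)^A\,n^{-\rho},\tag{17}$$

*where $c,C>0$ do not depend on $n$. In particular $\delta_n\to0$, and for $\eta=0$ the exponent $\rho$ is exact.*

*(b) If $\beta\le d/2$, then $\liminf_n\delta_n>0$.*

PROOF. The lower bounds are given by Lemma 7. The construction for the upper bound is the same in both directions. Let $\omega_T=(T^\eta\log T)^AT^{-\rho}$, with $A$ so large that, for large $T$, $\omega_T$ bounds the error in Lemma 6 plus the probability of failure in Lemma 2.

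For the initial sample we use the sample splitting of Nussbaum [10], with $T=n$. Compute $\theta$ from the first $\lfloor n/2\rfloor$ source responses, and use it to convert the remaining ones by Lemma 6. The first part of the source and the converted second part are then jointly within $\omega_n$ of two independent samples, one from the source and one from the target. Compute a new $\theta$ from the converted part, and use it to convert the first part. The resulting $n$ responses are within $2\omega_n$ of the target law.

Next, for $T=n,2n,4n,\dots$, compute $\theta$ from the first $T$ designs and source responses. Convert steps $T+1,\dots,2T$ by Lemma 6, using fresh randomization. For large $n$, (iii) ensures that all designs up to step $2T$ lie between $1/\ell$ and $\ell$. The source responses arise under a strategy, namely the given strategy combined with the converter, so Lemma 2 applies to them.

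Given the entire past, Lemma 6 applies to the next $T$ steps whenever $\theta$ is good. Consider two systems that use the converter up to step $T$ and up to step $2T$ respectively, and the true target afterwards. Their transcripts are therefore within $\omega_T$. Summing over $T$, the error on every finite horizon is at most

$$2\omega_n+\sum_{i\ge0}\omega_{2^in}\le C\omega_n.$$

The total variation distance between two laws of infinite sequences is the supremum of the distances on finite horizons. This proves (17). ∎

COROLLARY. *Under the assumptions of part (a), take any sequential procedure in either experiment, consisting of a strategy, a stopping time $N\ge n$ and a terminal decision, all possibly randomized. There is a randomized sequential procedure in the other experiment such that, for every $f\in\mathcal F$, the two joint laws of*

$$(N,\ w_1,\dots,w_N,\ \text{decision})$$

*are within $C(n^\eta\log n)^An^{-\rho}$ in total variation.*

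PROOF. Run the given procedure on the output of the converter constructed above. For $t\ge n$ the first $t$ outputs use only the first $t$ source responses. Hence the designs form a strategy and $N$ is a randomized stopping time for the source. The bound follows from the proof of (17). ∎

REMARK 3. The Corollary applies, for example, to a sequential confidence interval of prescribed width for $m(x)$, or to a band for $m$. The coverage probability and the whole distribution of the sample size carry over, uniformly on $\mathcal F$, with no condition such as the convergence of $N_t/t$. Risks, and hence minimax bounds, carry over for every bounded loss, including losses that depend on $N$ and on the designs. An unbounded cost such as $N$ itself must first be truncated. The Corollary does not assert that a stopped estimate is normally distributed, which can fail even in $\mathsf G$.

REMARK 4. We have not determined the logarithmic factor in (17) or the largest admissible $\eta_0$. Designs that vanish on part of $\mathcal X$, and densities that are not bounded away from zero, are not covered.
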